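# Sparse regression with many clusters of predictors: reductions from the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $y=X\beta+u$, where $\beta\in\mathbb R^p$ is $s$-sparse, $\|u\|\le\eta$, and the columns of $X$ are independent and uniform on $q$ spherical caps of radius $\varepsilon$. Ghorbani and Yılmaz recover $\beta$ efficiently from $q+O(s\log(ep/s))$ observations. Exhaustive search does not need the term $q$. We show that removing it efficiently, for caps of every radius, is equivalent to solving sparse regression in the worst case. Consider polynomial-time algorithms with advice whose sample size is polynomial in the sparsity and in the logarithms of the dimension and precision. Such an algorithm recovers $\beta$ on clustered designs, with polynomial noise amplification, if and only if such an algorithm predicts accurately under Gaussian noise on *every* design matrix. Replacing $q$ by $q^a$ would already give an estimator of the noise level, for every design with $d$ columns, whose sample size has $d^a$ in place of $d$. Finally, assuming that sparse injectivity of Gaussian matrices is hard to certify beyond the square-root threshold, the coefficient of $q$ cannot be lowered below one for efficient decoders with error $\mathrm{poly}(q)\,\eta/\varepsilon$.

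## 1. Introduction

Our subject is the following problem:

$$\text{recover an } s\text{-sparse } \beta \text{ from } y=X\beta+u,\qquad X\in\mathbb R^{n\times p},\quad \|u\|\le\eta. \tag{1}$$

Ghorbani and Yılmaz [8] model highly correlated predictors by drawing the columns of $X$ independently from $q$ spherical caps. Their clustering removal algorithm (CRA) projects out the centroids, renormalizes the columns, and applies basis pursuit denoise. By [8, Theorem 10], it succeeds when

$$n\ge q+Cs\log(ep/s). \tag{2}$$

For caps of radius $\varepsilon$ and $n\ge2q$, its error is $O(\eta/\varepsilon)$.

We ask how far the term $q$ in (2) can be reduced. For designs with a large random component, $\ell_1$ minimization needs no such term, but the known sample bounds deteriorate as that component shrinks [1, 19]. Exhaustive search attains error $O(\eta/\varepsilon)$ with $n=O(s\log(ep/s))$ for every $q$ and $\varepsilon$ (Proposition 4). For exactly sparse vectors, any obstruction is therefore computational.

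Known hardness results do not settle the question. Those of [7, 15, 23] use adversarial designs and require a sparse output. Suppose we take a hard instance $y=Z\alpha$ and move each column of $Z$ at random by $\varepsilon$. The resulting mismatch, of size $\varepsilon\|\alpha\|$, must be counted as noise. The bound $\eta/\varepsilon$ then permits an error as large as $\alpha$ itself, so the hardness is lost. Other results [3, 10, 13] treat specially constructed random designs, and those of [3, 13] give evidence that about $s^2$ observations are needed.

We compare (1) with regression on an arbitrary design with $d$ columns and $k$ active coefficients. Least squares predicts well, and estimates the noise level, once the sample size is a large multiple of $d$. Efficient prediction with a sample size polynomial in $k$ and sublinear in $d$ is a well-known open problem [4, 12], and we know of no such estimator of the noise level either. We prove the following.

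1. If $q$ can be replaced by $q^a$ in (2), then on every design the noise level can be estimated from about $d^a$ observations, and the mean response from about $d^{9a}$. Here "about" hides factors polynomial in the sparsity, the inverse accuracy and logarithms. The decoder must handle every radius. It may be given the centroids, assume that they are well separated, and amplify the noise by any polynomial factor.
2. For $a=0$ the converse holds: prediction on every design yields recovery on clustered designs, even with unknown centroids.
3. Under a hypothesis on certifying random matrices, $q$ cannot be replaced by $0.99q$ while keeping the error at $\mathrm{poly}(q)\,\eta/\varepsilon$.

The first two statements (Theorem 10) are unconditional reductions between polynomial-time algorithms with advice. To our knowledge, they give the first equivalence between a worst-case and a randomly perturbed form of sparse regression. The third (Corollary 12) is conditional and uses no advice. We prove no unconditional lower bound on running time.

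The main idea is as follows. Suppose that a sparse signal plus slightly reduced noise is indistinguishable from pure noise. Replace the noise by such a sum, and repeat on the noise that remains. Each round adds few nonzero coefficients and shrinks the true noise by a fixed factor. In the end we have an almost noiseless instance that looks very noisy. A decoder would have to read a small planted coefficient which true noise of that size conceals.

Several ingredients are borrowed. Testing a decoder on a planted perturbation comes from lattice reductions [9, 18]. We use hybrid arguments as in [22] and the minimax theorem as in [11, 16]. The passage from tests to predictors follows [14, 20], with smoothed gradients as in [5]. Section 5 regresses one column on the others, as in [2, 3, 13].

Section 2 collects notation and standard facts, and Section 3 states the assumptions and the reduction. Section 4 proves the main theorem. Section 5 treats the coefficient of $q$.

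## 2. Notations and Background

We write $\|\cdot\|$ for the Euclidean norm and $A_i$ for the $i$th column of $A$. A matrix is *normalized* if its columns have norm at most one. The letters $\xi,\zeta$ denote standard Gaussian vectors or scalars, independent of everything introduced before them. The constants $c,C>0$ may change from line to line, and $C_0$ is a fixed large absolute constant.

### 2.1. Efficient algorithms

Algorithms are randomized. Real arithmetic, square roots, comparisons, and Gaussian or uniform draws (also on a cap) have unit cost. An algorithm is *efficient* if it runs on all inputs in time polynomial in the dimensions of the design, using a polynomially long advice string. The advice depends only on the numerical parameters, and never on the design or the data.

The following form of the minimax theorem will supply our advice.

**Lemma 1** ([16]). *Consider a finite payoff matrix with entries in $[-1,1]$ and $N\ge2$ columns. Suppose that against every distribution on the columns, some row has mean payoff at least $v$. Then, for $0<t<1$, some list of $O(t^{-2}\log N)$ rows has average payoff at least $v-t$ against every column.*

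### 2.2. Gaussian random vectors

Pinsker's inequality gives, for $1\le t\le2$,

$$
\begin{aligned}
d_{\rm TV}\big(N(\mu,\sigma^2I_n),N(\mu',\sigma^2I_n)\big)&\le\|\mu-\mu'\|/(2\sigma),\\
d_{\rm TV}\big(N(\mu,\sigma^2I_n),N(\mu,t^2\sigma^2I_n)\big)&\le2\sqrt n\,(t-1).
\end{aligned}\tag{3}
$$

We use standard Gaussian and spherical concentration [21], in particular the following facts.

- For $\xi\in\mathbb R^n$, $\mathbb P(\|\xi\|>2\sqrt n)\le e^{-n/2}$.
- An $N\times m$ standard Gaussian matrix with $N\le m/4$ has operator norm at most $2\sqrt m$ with probability at least $1-e^{-m/8}$.
- A matrix with at most $cn$ independent columns uniform on $S^{n-1}$ has smallest singular value at least $1/2$ with probability at least $1-2e^{-cn}$.

The orthonormal Hermite polynomials satisfy, for $|t|\le 1$,

$$H_l'=\sqrt l\,H_{l-1},\qquad \mathbb E\,H_l\big(tx+\sqrt{1-t^2}\,\zeta\big)=t^lH_l(x). \tag{4}$$

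## 3. Assumptions and the Reduction

Throughout, $0<\varepsilon,\eta\le1/4$. Our first assumption is the model of [8], with a common radius and no restriction on $q$.

**Assumption 1.** There are centroids $z_1,\dots,z_q\in S^{n-1}$ and a fixed assignment of the $p\ge q$ columns to them. The columns are independent, and a column assigned to $z$ is uniform on $\{x\in S^{n-1}:\langle x,z\rangle\ge\sqrt{1-\varepsilon^2}\}$.

**Assumption 2.** The centroids are separated: $|\langle z_i,z_j\rangle|\le3/4$ for $i\ne j$.

Each cap has diameter $2\varepsilon$. A column with centroid $z$ can be written as

$$X_i=\sqrt{1-\|w\|^2}\,z+w,\qquad \mathbb P(\|w\|<\varepsilon/2)\le2^{1-n}. \tag{5}$$

Here the direction of $w$ is uniform in $z^\perp$ and independent of $\|w\|$. The tail bound holds because $\|w\|$ has density proportional to $r^{n-2}(1-r^2)^{-1/2}$ on $[0,\varepsilon]$.

**Definition 2.** Fix $n,p,q,s,\varepsilon,\eta$. A *decoder* receives $X$, $y$, the centroids and the assignment, and returns $\hat\beta$. It has *accuracy* $\Delta$ if $\mathbb P(\|\hat\beta-\beta\|\le\Delta)\ge0.9$ whenever Assumptions 1 and 2 hold, $\beta$ is a fixed $s$-sparse vector with $\|\beta\|_1\le1$, and $\|u\|\le\eta$. The noise may depend on $X$.

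The worst-case problem is

$$y=Z\alpha+\sigma\xi,\qquad Z\in\mathbb R^{m\times d}\text{ normalized},\quad \alpha\ k\text{-sparse},\quad\|\alpha\|_1\le B. \tag{6}$$

Here $1\le k\le d$ and $B\ge3$, and nothing else is assumed about $Z$. The accuracy parameter is $\delta\in(0,1/2]$.

**Definition 3.** Let $0\le a\le1$. Each statement below asserts that there are a constant $C\ge1$ and an efficient algorithm with the given property.

- $\mathrm{Rec}(a)$: it is a decoder of accuracy $(np/\varepsilon)^C\eta$ whenever $n\ge q^a\big(s\log\frac p{\varepsilon\eta}\big)^C$.
- $\mathrm{Var}(a)$: in (6) with unknown $\sigma\in[1,B]$, it returns $\hat\sigma$ with $|\hat\sigma/\sigma-1|\le\delta$.
- $\mathrm{Pred}(a)$: in (6) with $\sigma=1$, it returns $\hat\mu\in\mathbb R^m$ with $\|\hat\mu-Z\alpha\|^2\le\delta m$.

In the last two statements, success must have probability at least $0.9$, for every $Z$ and $\alpha$, whenever $m\ge d^a\big(k\log(dB)/\delta\big)^C$.

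CRA corresponds to $\mathrm{Rec}(1)$, and least squares to $\mathrm{Var}(1)$ and $\mathrm{Pred}(1)$.

We now describe how a decoder is used to test for noise. Fix a number of rounds $J$ and $\theta\in(0,1/4]$. Set

$$
\begin{gathered}
\rho=\sqrt{1-\theta},\qquad \eta=\rho^J,\qquad \Lambda=7J\sqrt nB,\\
q=3Jd+1,\qquad p=2q,\qquad s=3Jk+1.
\end{gathered}\tag{7}
$$

Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be unit vectors with sum zero.

---

**Algorithm 1: the noise test**

*Input:* a normalized $W\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$.

*Advice:* an index $j\le J$, pairs $(W^l,\alpha^l)$ for $1\le l<j$, and pairs $(W^l,\mu^l)$ for $j<l\le J$.

**Step 1.** Put $W^j=W$. Draw independent standard Gaussian $c_0\in\mathbb R^n$ and $\Gamma_{l,i}\in\mathbb R^{n\times2}$. For $l\le J$, $i\le d$ and $r\le3$, let
$$c_{l,i,r}=\Gamma_{l,i}\omega_r+W^l_i/3.$$
Scale these vectors and $c_0$ to unit length to obtain $q$ centroids.

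**Step 2.** Draw $X$ with two columns on each cap. Call the first columns $X_0$ and $X_{l,i,r}$. For $l<j$, let $b^l\in\mathbb R^p$ have entry $\alpha^l_i\|c_{l,i,r}\|$ at position $(l,i,r)$, and zeros elsewhere.

**Step 3.** Draw a uniform sign $\chi$ and run the decoder on
$$\frac1\Lambda\Big(\frac\chi{10}X_0+\sum_{l<j}\rho^{l-1}Xb^l+\rho^{j-1}y+\sum_{l>j}\rho^{l-1}\mu^l\Big).$$

**Step 4.** Accept if $\chi\hat\beta_0>0$.

---

The Gaussian terms in Step 1 separate the centroids, however correlated $W$ is. They cancel in the sum $\sum_rc_{l,i,r}=W^l_i$, so that

$$\|Xb^l-W^l\alpha^l\|\le2\varepsilon\|b^l\|_1. \tag{8}$$

## 4. Theoretical Limits on Improving CRA

We first record that the term $q$ has no statistical cause.

**Proposition 4.** *Under Assumption 1, let $n\ge Cs\log(ep/s)$. With probability at least $0.99$, every $2s$-sparse $v$ satisfies $\|Xv\|\ge\varepsilon\|v\|/8$. Consequently, every $s$-sparse $\hat\beta$ with $\|X\hat\beta-y\|\le\eta$ satisfies $\|\hat\beta-\beta\|\le16\eta/\varepsilon$.*

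*Proof.* Fix a set $S$ of at most $2s$ columns, and let $\Pi$ project onto the orthogonal complement of their centroids. By (5), the directions of the $\Pi X_i$, $i\in S$, are independent and uniform in the range of $\Pi$, as in [8, Theorem 7]. This range has dimension at least $3n/4$. Except with probability $Cse^{-cn}$, all these vectors have length at least $\varepsilon/4$, and the matrix of their directions has smallest singular value at least $1/2$. Since $\|Xv\|\ge\|\Pi Xv\|$, a union bound over $S$ finishes the proof. ∎

The next theorem is the core of the argument.

**Theorem 5.** *With the parameters (7), suppose that $n\ge C_0\log q$ and that a decoder has accuracy $\Delta$, where*
$$\max(\varepsilon,\Delta)\le\frac1{100J\sqrt nB}.$$
*Put $\gamma=1/(20J)$. There are a randomized test $T\in\{0,1\}$ and a threshold $\tau$ such that, for every normalized $W\in\mathbb R^{n\times d}$:*

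*(i) $\mathbb E\,T(W,W\alpha+\rho\xi)\ge\tau+\gamma$ for every $k$-sparse $\alpha$ with $\|\alpha\|_1\le B$;*

*(ii) $\mathbb E\,T(W,\mu+\xi)\le\tau$ for every $\mu$ with $\|\mu\|\le B$.*

*The test calls the decoder once. Its remaining work and its advice, which includes $\tau$, are polynomial in $n,d,J,\log B$.*

*Proof.* Let $\kappa=1/(50J(\sqrt nB+k))$. Let $\mathcal Y$ be the finite set of pairs $(W,\alpha)$ as in (i) with all entries in $\kappa\mathbb Z$. Let $\mathcal N$ be the corresponding set of pairs $(V,\mu)$ as in (ii).

Consider the game whose rows are the advice strings for Algorithm 1 formed from $\mathcal Y$ and $\mathcal N$, and whose columns are the elements of $\mathcal Y\times\mathcal N$. The payoff is the acceptance probability on $(W,W\alpha+\rho\xi)$ minus that on $(V,\mu+\xi)$.

Fix a distribution on the columns, and draw from it $J$ independent elements $((W^l,\alpha^l),(V^l,\mu^l))$. For $0\le j\le J$, define experiment $j$ as follows. Build the centroids and $X$ from the blocks $W^1,\dots,W^j,V^{j+1},\dots,V^J$. Define $b^l$ for $l\le j$ as in Step 2, and run the decoder on

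$$\frac1\Lambda\Big(\frac\chi{10}X_0+\sum_{l\le j}\rho^{l-1}Xb^l+\sum_{l>j}\rho^{l-1}\mu^l+\rho^j\xi\Big).$$

Let $P_j$ be the probability that $\chi\hat\beta_0>0$.

In experiment $0$, the noise inside the parentheses has unit variance, and changing $\chi$ moves the mean by $1/5$. By (3), $P_0\le0.55$.

Now consider experiment $J$. The vectors $c_0$ and $\Gamma_{l,i}\omega_r$ are standard Gaussian, with pairwise correlations $0$ or $-1/2$. By Bernstein's inequality and $n\ge C_0\log q$, the following holds with probability at least $0.99$: all their squared norms and inner products are within $n/100$ of their means, and $\|\xi\|\le2\sqrt n$. The shifts $W_i^l/3$ have norm at most $1/3$. Hence, on this event, Assumption 2 holds and all $\|c_{l,i,r}\|\le2\sqrt n$.

Condition on such an outcome, on the pairs, and on $\chi$. The decoder then faces an instance of (1) with
$$\beta=\frac1\Lambda\Big(\frac\chi{10}e_0+\sum_{l\le J}\rho^{l-1}b^l\Big),\qquad u=\frac{\rho^J\xi}\Lambda,$$
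where $e_0$ is the coordinate vector of $X_0$. This $\beta$ is $s$-sparse and does not depend on the draw of $X$. Moreover, $\|\beta\|_1\le(0.1+6J\sqrt nB)/\Lambda\le1$ and $\|u\|\le\eta$. Since $\Delta<1/(10\Lambda)$, an accurate answer reveals $\chi$. Thus $P_J\ge0.85$.

Next choose $j$ uniformly from $1,\dots,J$. Use $(W^l,\alpha^l)_{l<j}$ and $(V^l,\mu^l)_{l>j}$ as the row, and the $j$th drawn element as the column. The row and the column are independent.

On input $(V^j,\mu^j+\xi)$, Algorithm 1 performs exactly experiment $j-1$. On input $(W^j,W^j\alpha^j+\rho\xi)$, it performs experiment $j$ with $W^j\alpha^j$ in place of $Xb^j$. By (3) and (8), this substitution changes the acceptance probability by at most
$$\frac{\varepsilon\,\mathbb E\|b^j\|_1}{\rho}\le\frac{6\varepsilon\sqrt nB}\rho\le\frac{0.07}J.$$
The mean payoff is therefore at least $(P_J-P_0-0.07)/J\ge0.2/J$, and some fixed row does as well.

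By Lemma 1, a polynomially long list of rows has average payoff at least $0.1/J$ against every column. Let $T$ round $W$ toward zero to multiples of $\kappa$ and run Algorithm 1 with a random row from this list. Let $\tau_0$ be its largest acceptance probability on $\mathcal N$. Its acceptance probability on every element of $\mathcal Y$ is then at least $\tau_0+0.1/J$.

Finally, rounding $W,\alpha,\mu$ toward zero preserves all constraints. It moves $W\alpha$ and $\mu$ by at most $\kappa(\sqrt nB+k)$, which costs at most $0.02/J$ in probability by (3). We take for $\tau$ a multiple of $0.01/J$ in $[\tau_0+0.02/J,\ \tau_0+0.03/J]$. ∎

For the next three results, let $\theta=\delta/1000$, and assume the hypotheses of Theorem 5 with

$$(d,k,B)\quad\text{replaced by}\quad(d+1,\ k+1,\ 3\sqrt nB). \tag{9}$$

Let $T$ be the resulting test. Since $n\ge C_0\log q$, we have $(d+1)e^{-n/2}\le\gamma/4$. The procedures below use polynomially many operations and calls to $T$.

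**Corollary 6.** *If $m\ge CnJ^2\log(nJB)$, then in (6), with $\sigma\in[1,B]$, one can compute $\hat\sigma$ satisfying $\sigma\le\hat\sigma\le(1+\delta)\sigma$ with probability at least $0.9$.*

*Proof.* Append a zero column to $Z$ and split the rows into groups of $n$. Take a geometric grid in $[1,2B]$ that starts at $1$ and has ratio $1+\gamma/(8\sqrt n)$. For each grid point $t$, apply $T$ to every group with response $y/t$. Call $t$ accepted if the fraction of accepting groups exceeds $\tau+\gamma/2$. Return the smallest accepted $t$.

If $t\le\sigma$, the response of a group has the law of $\mu+\xi$, where $\mu$ is independent of $\xi$ and absorbs the surplus noise. Except with probability $e^{-n/2}$, we have $\|\mu\|\le B+2\sqrt nB\le3\sqrt nB$. The acceptance probability is thus at most $\tau+\gamma/4$.

If $t$ is the largest grid point not exceeding $\sigma/\rho$, then (3) and Theorem 5(i) give acceptance probability at least $\tau+3\gamma/4$.

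For each $t$ the groups are independent. Hoeffding's inequality and a union bound over the $O(J\sqrt n\log B)$ grid points give $\sigma\le\hat\sigma\le\sigma/\rho$ with the stated probability. ∎

To obtain a predictor, we first extract a weakly informative direction. A *sample of* $x\in\mathbb R^m$ is a pair $(g,\langle g,x\rangle+\zeta)$ with $g\sim N(0,I_m)$. Put

$$\gamma_1=\Big(\frac\gamma{2n}\Big)^2,\qquad \ell=\log\frac B{\sqrt\theta},\qquad\lambda=\frac{\gamma_1^2}{4\ell\sqrt n}.$$

It is essential that $\lambda$ does not depend on $m$.

**Lemma 7.** *Let $x=A\alpha'$, where $A\in\mathbb R^{m\times(d+1)}$ is normalized and $\alpha'$ is $(k+1)$-sparse with $\|\alpha'\|_1\le2B$. From $A$ and $n$ independent samples of $x$, one can compute $w$ with $\|w\|\le1$ and*
$$\mathbb E\langle w,x\rangle^2\ge\lambda\big(\|x\|^2-4\theta\big).$$

*Proof.* We may assume $\|x\|^2\ge4\theta$. Let $e=x/\|x\|$. Suppose for now that we have *calibrated* samples $(g,\sqrt\theta\langle g,e\rangle+\rho\zeta)$.

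For $G\in\mathbb R^{n\times m}$, set $W=GA/(2\sqrt n)$. Let $T'(G,y)=T(W,y)$ if $W$ is normalized, and $T'(G,y)=0$ otherwise. For Gaussian $G$, the matrix $W$ is normalized with probability at least $1/2$. Also, $\sqrt\theta\,Ge=W\alpha''$ with $\alpha''$ $(k+1)$-sparse and $\|\alpha''\|_1\le2\sqrt nB$. Theorem 5 therefore gives

$$\mathbb E\,T'(G,\sqrt\theta\,Ge+\rho\xi)-\mathbb E\,T'(G,\xi)\ge\gamma/2. \tag{10}$$

Choose a uniform row index $i$. Fill the earlier rows of $(G,y)$ with calibrated samples and the later rows with independent standard Gaussians. Draw $y_i\sim N(0,1)$. Let $h(g)\in[0,1]$ be the acceptance probability of $T'$ when row $i$ of $G$ is $g$. With $g_\perp$ standard Gaussian in $e^\perp$, expand
$$\varphi(t):=\mathbb E_{g_\perp}h(te+g_\perp)=\sum_{l\ge0}\varphi_lH_l(t).$$

A calibrated label is $N(0,1)$. Given that it equals $y_i$, the component $\langle g,e\rangle$ is $N(\sqrt\theta y_i,\rho^2)$. Telescoping (10) over the rows, and then using (4) and Cauchy–Schwarz, we obtain

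$$\frac\gamma{2n}\le\mathbb E\sum_{l\ge1}\varphi_l\theta^{l/2}H_l(y_i)\le\Big(\mathbb E\sum_{l\ge1}2^{-l}\varphi_l^2\Big)^{1/2}\Big(\sum_{l\ge1}(2\theta)^l\Big)^{1/2}.$$

The last factor is at most one, so $\mathbb E\sum_{l\ge1}2^{-l}\varphi_l^2\ge\gamma_1$.

Draw $v\sim N(0,I_m)$, and with $v'$ an independent copy define
$$w_0=\mathbb E_{v'}\big[v'\,h\big((v+v')/\sqrt2\big)\big].$$
Since $|h|\le1$, we have $\|w_0\|\le1$. By Gaussian integration by parts and (4), the average of $\langle w_0,e\rangle$ over the component of $v$ in $e^\perp$ equals
$$\sum_{l\ge1}\varphi_l\sqrt l\,2^{-l/2}H_{l-1}(\langle v,e\rangle).$$
Jensen's inequality and orthonormality give $\mathbb E\langle w_0,e\rangle^2\ge\gamma_1$.

Estimate $w_0$ by an average over $\lceil400m/\gamma_1^2\rceil$ independent draws of $v'$ and runs of $T'$. This needs no new samples. Project the average onto the unit ball to get $w$. Then $\mathbb E\|w-w_0\|\le\gamma_1/20$, and hence $\mathbb E\langle w,e\rangle^2\ge0.9\gamma_1$.

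It remains to calibrate the given samples. For $t\le1/2$, multiplying a label by $t$ and adding $N(0,\rho^2-t^2)$ noise produces $\langle g,tx\rangle+\rho\zeta$. The correct multiplier is $t_*=\sqrt\theta/\|x\|\in[\sqrt\theta/(2B),1/2]$.

Let $\kappa=\gamma_1/\sqrt n$, and use $t=(1-\kappa)^U/2$ with $U$ uniform on $\{0,\dots,\lceil\ell/\kappa\rceil\}$. With probability at least $\kappa/(2\ell)$, we have $(1-\kappa)t_*\le t\le t_*$. In that case, by (3), the $n$ samples are within total variation distance $\kappa\sqrt{n\theta}/(2\rho)\le0.3\gamma_1$ of calibrated ones. Altogether,
$$\mathbb E\langle w,e\rangle^2\ge\frac\kappa{2\ell}\cdot\frac{\gamma_1}2=\lambda.\qquad∎$$

**Proposition 8.** *If $m\ge CJ^8n^9\ell^3/\delta$, then in (6), with $\sigma=1$, one can compute $\hat\mu$ satisfying $\|\hat\mu-Z\alpha\|^2\le\delta m$ with probability at least $0.9$.*

*Proof.* Let $\nu=Z\alpha/(2\sqrt m)$, so that $\|\nu\|\le B$. Draw a standard Gaussian matrix $G$ with $\lfloor m/4\rfloor$ rows and $m$ columns. Except with probability $e^{-m/8}$, we have $GG^T\preceq4mI$. Adding $N(0,I-GG^T/(4m))$ noise to $Gy/(2\sqrt m)$ then gives $G\nu+\zeta$. Up to this failure probability, we thus have $\lfloor m/4\rfloor$ independent samples of $\nu$.

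Start from $\nu_0=0$. Given $\nu_t$ of norm at most $B$, the residual
$$x=\nu-\nu_t=\big[Z\ \big|\ \nu_t/B\big]\binom{\alpha/(2\sqrt m)}{-B}$$
has the form required by Lemma 7. Subtracting $\langle g,\nu_t\rangle$ from its label turns a fresh sample of $\nu$ into a sample of $x$. Use $n$ such samples to obtain $w$.

Over another $M=\lceil6/(\lambda\theta)\rceil$ samples of $x$, let $b$ be the average of $\langle g,w\rangle$ times the label. Given $w$, it has mean $\langle w,x\rangle$ and variance at most $(3\|x\|^2+1)/M$. Let $\nu_{t+1}$ be the projection of $\nu_t+bw$ onto the ball of radius $B$. Conditionally on $\nu_t$,

$$
\begin{aligned}
\mathbb E\|\nu-\nu_{t+1}\|^2&\le\|x\|^2-\mathbb E\langle w,x\rangle^2+\frac{3\|x\|^2+1}M\\
&\le(1-\lambda/2)\|x\|^2+5\lambda\theta.
\end{aligned}
$$

After $t=\lceil4\ell/\lambda\rceil$ rounds, $\mathbb E\|\nu-\nu_t\|^2\le e^{-2\ell}B^2+10\theta=11\theta$. These rounds consume $t(n+M)=O(J^8n^9\ell^3/\delta)$ samples. Return $\hat\mu=2\sqrt m\,\nu_t$. By Markov's inequality, the failure probability is at most $44\theta/\delta+e^{-m/8}<0.1$. ∎

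Next we prove the converse.

**Proposition 9.** *Assume $\mathrm{Pred}(0)$. There are a constant $C$ and an efficient algorithm with the following property. Under Assumption 1 alone, with $\|\beta\|_1\le1$ and $n\ge(s\log(p/\eta))^C$, it solves (1) with error at most $Cs\sqrt n\,\eta/\varepsilon^2$, with probability at least $0.9$. It uses neither the centroids nor the assignment.*

*Proof.* Let $\sigma=10\eta$. In a *trial* for index $i$, set column $i$ of $X$ to zero and run the predictor on $y/\sigma+\zeta$, with $k=s$, $B=1/\eta$ and $\delta=1/16$. The trial passes if $\|\hat\mu-y/\sigma\|\le\sqrt n/3$.

For fixed $X$ and $u$, this response is within total variation distance $0.05$ of the *ideal response* $X\beta/\sigma+\zeta$. Also, $\|u/\sigma\|\le0.1$. Hence, if $\beta_i=0$, the trial passes with probability at least $0.85$.

Suppose instead that $|\beta_i|\ge b_*:=2000\sqrt n\,\eta/\varepsilon$. Let $\pi_i(X)$ be the probability that, on the ideal response, $\|\hat\mu-X\beta/\sigma\|\le\sqrt n/2$. The trial passes with probability at most $\pi_i(X)+0.05$. We claim that $\mathbb E\pi_i(X)\le Ce^{-cn}$.

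Write $X_i$ as in (5). Condition on the other columns and on a value $\|w\|\ge\varepsilon/2$. Then $f=\beta_iw/\sigma$ is uniform on a sphere in $z^\perp$ of radius at least $100\sqrt n$. The ideal response is a fixed vector plus $t=f+\zeta$. Let $\hat\zeta$ be that response minus $\hat\mu$. It depends only on $t$ and the predictor's coins, and $\hat\zeta-\zeta=X\beta/\sigma-\hat\mu$.

Let $P$ project onto $\{z,t\}^\perp$. The law of $(f,\zeta)$ is invariant under rotations fixing $z$. Thus, given $t$, the direction of $P\zeta$ is uniform in a space of dimension $n-2$. By spherical concentration, except with probability $Ce^{-cn}$,
$$\|\hat\zeta-\zeta\|\ge\|P\hat\zeta-P\zeta\|\ge\tfrac{\sqrt3}2\|P\zeta\|.$$

Let $\zeta'$ be the component of $\zeta$ in $z^\perp$. Except with probability $Ce^{-cn}$, we have $0.9\sqrt n\le\|\zeta'\|\le2\sqrt n$ and $|\langle\zeta',f\rangle|\le0.1\sqrt n\|f\|$. The component of $\zeta'$ along $f+\zeta'$ then has length at most
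$$\frac{0.1\sqrt n\|f\|+4n}{\|f\|-2\sqrt n}\le0.15\sqrt n.$$
So $\|P\zeta\|\ge0.75\sqrt n$ and $\|\hat\zeta-\zeta\|>\sqrt n/2$. This proves the claim.

By Markov's inequality, with probability at least $1-Cse^{-cn}$ all such $i$ have $\pi_i(X)\le0.1$. Run $C\log(2p)$ trials for each index, and let $\hat S$ consist of the indices for which most trials fail. With probability at least $0.95$,
$$\{i:|\beta_i|\ge b_*\}\subseteq\hat S\subseteq\operatorname{supp}\beta.$$
Let $\hat\beta$ be the least squares fit on $\hat S$. Comparing it with the restriction of $\beta$ to $\hat S$ gives $\|X(\hat\beta-\beta)\|\le sb_*+2\eta$. Proposition 4 completes the proof. ∎

Together, these results yield our main theorem.

**Theorem 10.** *For efficient algorithms in the sense of Section 2.1, the following hold.*

*(i) For every $a\in[0,1]$, $\mathrm{Rec}(a)$ implies $\mathrm{Var}(a)$.*

*(ii) For every $a\in[0,1/9]$, $\mathrm{Rec}(a)$ implies $\mathrm{Pred}(9a)$.*

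*(iii) $\mathrm{Rec}(0)$ and $\mathrm{Pred}(0)$ are equivalent.*

*Proof.* Assume $\mathrm{Rec}(a)$ with constant $C$. Given $d,k,B,\delta$, put $\theta=\delta/1000$, $L=\log(dB/\delta)$ and $J=\lceil C_1L/\theta\rceil$. Define $q,p,s,\eta$ by (7) and (9), and set
$$n=\lceil q^a(sJ)^C\rceil,\qquad\varepsilon=\frac1{300JnB}.$$

Since $k\le d$, we have $\log(np/\varepsilon)\le C'(L+\log C_1)$, where $C'$ depends only on $C$. For a sufficiently large constant $C_1$, it follows that
$$(np/\varepsilon)^{C+1}\le e^{\theta J/2},\qquad C_0\log q\le J\le n.$$

Also, $e^{-\theta J}\le\eta\le e^{-\theta J/2}$. Thus $\log(p/(\varepsilon\eta))\le J$, so the decoder applies. Its accuracy is $\Delta=(np/\varepsilon)^C\eta\le\varepsilon$. The hypotheses of Theorem 5, with the substitution (9), are therefore met.

Finally, $n\le d^a(k\log(dB)/\delta)^{C''}$ for a constant $C''$. Corollary 6 gives (i), and Proposition 8 gives (ii). Part (iii) follows from (ii) and Proposition 9. ∎

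**Remark 1.** The decoder's guarantee is used only in experiment $J$ of Theorem 5. There the noise is Gaussian and independent of the design, and it can be made smaller than any prescribed inverse power of $np/\varepsilon$. Nearly noiseless recovery on a random design thus captures the difficulty of prediction under heavy noise on an adversarial one.

**Remark 2.** By Theorem 10 and Proposition 9, the truth of $\mathrm{Rec}(0)$ does not depend on whether the centroids are known or separated.

## 5. The Coefficient of $q$

Theorem 10 ignores polynomial factors in $s$. A simpler reduction, which needs no advice, addresses the constant in front of $q$. It exploits the observation in [8, Remark 2] that noise conceals the difference between two nearby columns.

An *$(s,\varepsilon)$-certifier* for $n\times(q+1)$ matrices is a randomized algorithm with two properties. It accepts a standard Gaussian matrix with probability at least $0.9$. It accepts with probability at most $0.1$ each $W$ that has an $s$-sparse unit vector $v$ with $\|Wv\|\le\varepsilon$.

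**Theorem 11.** *Let $K\ge1$, $n\ge C_0\log(q+1)$, and*
$$M=100(q+1),\qquad h=12Ks\sqrt n,\qquad\varepsilon=\frac1{M^2h},\qquad\eta=\frac\varepsilon{7KM}.$$
*A decoder for $n$ rows, $q$ caps, $p=2q$ and sparsity $s+1$, with accuracy $K\eta/\varepsilon$, yields an $(s,\varepsilon)$-certifier. The certifier makes $O(q\log(q+1))$ calls to the decoder and otherwise runs in polynomial time.*

*Proof.* Reject $W$ unless its columns have norms in $(0,2\sqrt n]$ and their directions satisfy Assumption 2. A Gaussian matrix passes this check with probability at least $0.99$.

A trial for column $i$ goes as follows. Use the directions of the other columns as centroids, and draw $X$ with two columns on each cap. Let $X_1,X_2$ be the first and second columns on the first cap. Draw $t$ uniformly from $\{1,\dots,M\}$ and run the decoder on
$$\frac{W_i+th(X_1-X_2)}{3Mh}.$$
The trial passes if $-3M\hat\beta_2$ rounds to $t$. Run $C\log(q+1)$ trials for each $i$. Accept $W$ if, for every $i$, at most $70\%$ of them pass.

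Suppose that $W$ passes the initial check and that $\|Wv\|\le\varepsilon$ for an $s$-sparse unit $v$. Choose $i$ with $|v_i|$ largest, so that $|v_i|\ge s^{-1/2}$. For each $j\ne i$, let $b$ have entry $-\|W_j\|v_j/v_i$ on the first column of the cap around $W_j/\|W_j\|$, and let its other entries vanish. Then $b$ is $(s-1)$-sparse, $\|b\|_1\le2s\sqrt n$, and
$$\|W_i-Xb\|\le\varepsilon\sqrt s+2\varepsilon\|b\|_1\le5\varepsilon s\sqrt n.$$

The decoder therefore sees a valid instance, with $\beta=(b+th(e_1-e_2))/(3Mh)$ and noise of norm at most $5\varepsilon/(36KM)\le\eta$. Here $\beta_2=-t/(3M)$, and the accuracy is $1/(7M)$. Each trial for $i$ passes with probability at least $0.9$. By Hoeffding's inequality, $W$ is accepted with probability at most $0.1$.

If $W$ is Gaussian, then $W_i$ is independent of the centroids, of $X$ and of $t$. By (3), deleting the term $th(X_1-X_2)$ changes the law of the decoder's input by at most $Mh\varepsilon=1/M$. A trial thus passes with probability at most $2/M$, averaged over $W$.

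By Markov's inequality and a union bound, all $q+1$ conditional pass probabilities are at most $1/2$, except with probability $4(q+1)/M=0.04$. Hoeffding's inequality now shows that $W$ is accepted with probability at least $0.9$. ∎

**Hypothesis.** For all fixed $\delta\in(0,1/4)$ and $A>0$, no randomized polynomial-time algorithm is an $(s,q^{-A})$-certifier for all large $q$, where $n=\lfloor(1-\delta)q\rfloor$ and $s=\lceil q^{1/2+\delta}\rceil$.

Such a certifier would detect an $s$-sparse vector with arbitrary real entries planted in a random subspace of dimension about $\delta q$. Lower bounds for low-degree polynomials [6, 17] support the hypothesis, but it is unproved.

**Corollary 12.** *Assume the Hypothesis, and fix $\kappa<1$ and $C>0$. No randomized polynomial-time decoder has accuracy $q^C\eta/\varepsilon$ for all parameters satisfying*
$$n\ge\kappa q+Cs\log(ep/s).$$

*Proof.* Choose $\delta<\min(1/4,1-\kappa)$, take $n,s$ as in the Hypothesis, and let $p=2q$. Since $s\log q=o(q)$, the displayed condition holds with sparsity $s+1$ for large $q$. Apply Theorem 11 with $K=q^C$. Its radius $\varepsilon$ is at least a fixed inverse power of $q$, which contradicts the Hypothesis. ∎

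For the parameters in this proof, CRA needs $(1+o(1))q$ observations, while exhaustive search needs only $O(q^{1/2+\delta}\log q)$.

## 6. Conclusions and Future Work

CRA spends one observation on each cluster. For narrow caps with arbitrary centroids, that cost is statistically unnecessary, yet avoiding it efficiently is equivalent to sparse prediction on arbitrary designs. Any polynomial saving would carry over to worst-case estimation of the noise level. Under the Hypothesis, even a constant-factor saving is incompatible with an error bound like that of CRA.

Three questions remain. The first is whether Theorem 10 holds without advice, which enters our reduction only through the minimax step. The second is whether the exponent $9a$ can be lowered to $a$. The third concerns the radius: our caps are polynomially small, and we have not determined the radius at which the difficulty begins.
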